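# Weak-to-Strong Generalization via a Three-Point Identity

Claude

*Autonomous unpublished manuscript*

## Abstract

In weak-to-strong generalization (W2SG), a student model becomes more accurate than the teacher that labeled its training data. Xu, Yao, Wang and Liu (2026) bound this gain from below, for every Bregman loss, by the expected teacher–student misfit minus an explicit residual. Their proof rests on primal and dual bias–variance decompositions. We show that neither decomposition is needed. The Bregman law of cosines, applied to the ground truth, the student and the teacher, leaves a single inner product, and conditioning on the student and the test point fixes one of its factors. Cauchy–Schwarz then gives both of their inequalities, with the same residuals and no additional assumptions. Separately, we reprove their limit theorem for ridge regression. A trace inequality and three Wishart moments replace the asymptotic spectral analysis and yield a finite-sample bound.

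## 1 Introduction

Supervising a model that is more capable than its supervisor is a central difficulty in alignment. Burns et al. (2023) observed that a strong pre-trained student can surpass the weak teacher on whose labels it is fine-tuned. Misfit-based theory (Charikar et al., 2024; Mulgund & Pabbaraju, 2025) measures this improvement by the disagreement between the two models:

$$
\text{Student risk}+\text{Misfit}\le\text{Teacher risk}+\epsilon. \tag{$\star$}
$$

The first results of this kind assume a convex student class that contains the ground truth. The main theorem of Xu et al. (2026, Theorem 4.1) drops both assumptions. It establishes $(\star)$ in expectation, for both orders of the arguments of a Bregman divergence, and expresses $\epsilon$ through the distance from the student to its "posterior mean" teacher.

Their proof introduces the posterior mean as a fourth point, beside the ground truth, the student and the teacher. It expands the teacher's risk and the misfit around this point, and then cancels every divergence that involves it.

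In this work, we use only the three original points. Before any expectation is taken, student risk plus misfit minus teacher risk is *affine in the teacher's prediction*, in primal or dual coordinates according to the direction of the loss. Averaging an affine function requires no decomposition, and the posterior mean appears as the result of that averaging.

**Takeaways.**

- **A direct proof of the main theorem.** One short argument gives both inequalities (Theorem 4.1, proved in Appendix A.1). It uses the definition of the divergence, conditional expectation and Cauchy–Schwarz.
- **A finite-sample proof for ridge regression.** The limiting misfit in Xu et al. (2026, Theorem 5.1) follows from an explicit two-sided bound, without the Marchenko–Pastur law (Theorem 5.1). The proof of the main theorem does not depend on this part.

## 2 Related Work

Charikar et al. (2024) introduced the misfit bound for squared loss, and Mulgund & Pabbaraju (2025) extended it to Bregman divergences. Both apply a Pythagorean inequality to the same three points that we use. In that approach, projection onto a convex class makes the cross term in the law of cosines nonpositive. Xu et al. (2026) instead invoke the decompositions of Pfau (2013) and Adlam et al. (2022). Theirs is the closest work, and contains the only earlier proof of Theorem 4.1 that we know. The statement, the idea of conditioning on the student, and the final Cauchy–Schwarz step are theirs. Averaging a Bregman cross term by conditional expectation is also classical (Banerjee et al., 2005). Our contribution is to apply it directly to the original three points.

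For squared loss, direct expansions of the risk are common in recent W2SG theory (Osooli et al., 2026; Zeinalpour & Najafi, 2026; Li & Cai, 2026). Wu et al. (2026) and Oliveira & Paquette (2026) derive deterministic equivalents for richer random feature models than the one in Section 5, and Yang et al. (2020) study two-layer linear networks with a random first layer. Our use of inverse Wishart moments follows a standard approach to finite-sample regression risk (e.g., Belkin et al., 2020).

## 3 Preliminaries

**Notations.** We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_F$ for the Frobenius norm. For a random vector $U$, let $\|U\|_{L^2}=(\mathbb E\|U\|^2)^{1/2}$. Expectations of nonnegative variables may be infinite, and $0\cdot\infty=0$.

**W2SG Problem Setup.** The teacher $f_W$ and the student $f_{W'}$ have random parameters with an arbitrary joint law. Let $g$ be the ground-truth labeling function and $X$ an independent test point. We abbreviate

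$$
G=g(X),\qquad T=f_W(X),\qquad S=f_{W'}(X),\qquad Z=(W',X).
$$

The only feature of this setup that the main proof uses is that **$G$ and $S$ are functions of $Z$**.

**Background on Bregman Divergence.**

**Definition 3.1** (Bregman, 1967). Let $\phi$ be a real convex function on a convex subset of $\mathbb R^k$, and write $y^*=\nabla\phi(y)$ wherever the gradient exists. For such $y$,

$$
\mathrm D_\phi(x,y)=\phi(x)-\phi(y)-\langle y^*,x-y\rangle .
$$

Convexity gives $\mathrm D_\phi\ge0$. The choices $\phi(x)=\|x\|^2$ and $\phi(x)=\sum_i x_i\log x_i$ give squared loss and, on probability vectors, the KL divergence.

The law of cosines, or three-point identity (Chen & Teboulle, 1993), reads

$$
\mathrm D_\phi(x,y)+\mathrm D_\phi(y,z)=\mathrm D_\phi(x,z)+\langle x-y,\;z^*-y^*\rangle. \tag{1}
$$

To check it, subtract $\mathrm D_\phi(x,z)$ from the left side. The values of $\phi$ cancel, leaving $-\langle y^*,x-y\rangle-\langle z^*,y-z\rangle+\langle z^*,x-z\rangle=\langle z^*-y^*,x-y\rangle$.

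**Previous Misfit-based W2SG Proof.** For each direction, Xu et al. (2026, Appendix B.1) apply a conditional bias–variance decomposition to the teacher's risk and another to the misfit. They subtract the two to remove the variance. They then apply Eq. (1) with the posterior mean as a vertex, cancel one more divergence, and finish with Cauchy–Schwarz. The two directions use different decompositions and different means, one of them defined through the convex conjugate of $\phi$.

## 4 Expected Misfit through the Lens of Three Points

We now state the main theorem. Each inequality is asserted whenever its terms are defined. This means that the gradients it involves exist, and that the vector being conditionally averaged is conditionally integrable, almost surely.

**Theorem 4.1** (Xu et al., 2026, Theorem 4.1). *For every Bregman divergence,*

$$
\mathbb E\,\mathrm D_\phi(G,S)+\mathbb E\,\mathrm D_\phi(S,T)\le\mathbb E\,\mathrm D_\phi(G,T)+\epsilon_1, \tag{2}
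$$

$$
\mathbb E\,\mathrm D_\phi(S,G)+\mathbb E\,\mathrm D_\phi(T,S)\le\mathbb E\,\mathrm D_\phi(T,G)+\epsilon_2, \tag{3}
$$

*where*

$$
\epsilon_1=\|G-S\|_{L^2}\,\big\|S^*-\mathbb E[T^*\mid Z]\big\|_{L^2},\qquad
\epsilon_2=\|G^*-S^*\|_{L^2}\,\big\|S-\mathbb E[T\mid Z]\big\|_{L^2}.
$$

The first factors of $\epsilon_1$ and $\epsilon_2$ are the quantities $\zeta_1$ and $\zeta_2$ of Xu et al., so the residuals are exactly theirs. We keep the misfit on the left to allow infinite values. Subtracting it recovers their formulation whenever their right-hand side is defined.

The proof applies Eq. (1) to $(G,S,T)$ and to $(T,S,G)$. In both cases, one factor of the inner product is known given $Z$, so the other can be replaced by its conditional mean. The same step gives the equality cases identified by Xu et al.

**Corollary 4.2.** *If $S^*=\mathbb E[T^*\mid Z]$, then Eq. (2) is an equality with $\epsilon_1=0$. If $S=\mathbb E[T\mid Z]$, then Eq. (3) is an equality with $\epsilon_2=0$.*

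**Remark 4.1** (What the proof saves). When $Z$ is constant, the two equalities in Corollary 4.2 are precisely the dual and primal bias–variance decompositions. The earlier proof invokes these four times in total, in addition to two uses of Eq. (1). Ours uses Eq. (1) twice and obtains the decompositions as special cases. It needs no convex conjugate, no inverse of $\nabla\phi$, and no characterization of a mean as a minimizer.

**Remark 4.2** (Scope). Eq. (2) does not involve $G^*$, so it covers one-hot ground truth under the KL divergence. Taking $W$ and $W'$ independent gives the product-measure inequalities that Xu et al. (2026, Theorem B.1) prove separately.

## 5 Squared Loss: A Finite-Sample Bound

Xu et al. complement their main theorem with an example in which the residual vanishes while the misfit stays positive. This example also admits a short analysis. We write $d$ and $p$ for their $d_w$ and $d_s$.

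**Example 1** (Ridge Regression). The test point $X$ and the columns of $\mathbf X\in\mathbb R^{d\times n}$ are i.i.d. $\mathcal N(0,I/d)$. The feature matrix $A\in\mathbb R^{p\times d}$ has i.i.d. $\mathcal N(0,1/d)$ entries, and $W,A,\mathbf X,X$ are independent. The teacher is $f_W(x)=x^\top W$. The student is $f_{W'}(x)=(Ax)^\top v$, where $W'=(A,v)$ and, for a fixed $\eta>0$,

$$
v=\arg\min_{u\in\mathbb R^p}\ \|(A\mathbf X)^\top u-\mathbf X^\top W\|^2+\eta\|u\|^2 .
$$

**Theorem 5.1.** *In Example 1, let $1\le n\le d-2$, $p\ge d+4$ and $b=\mathbb E\|W\|^2/d<\infty$. Then*

$$
b\Big(1-\frac nd\Big)\le\mathbb E(S-T)^2\le b\Big(1-\frac nd+\delta\Big),
$$

*where*

$$
\delta=\frac{\eta\,dn}{(p-n-1)(d-n-1)}+\frac12\left(\frac{d+1}{p}+\frac{p^2(p-1)}{(p-d)(p-d-1)(p-d-3)}-1\right).
$$

Xu et al. take $W\sim\mathcal N(\mathbf m,BI)$ with $\|\mathbf m\|$ bounded, and let $d\to\infty$, $p/d\to\infty$ and $n/d\to\gamma_2\in(0,1)$. In this regime, $b\to B$ and $\delta=O(d/p)$. Hence the misfit tends to $B(1-\gamma_2)$, which is their Theorem 5.1. Our bound also gives a rate and allows a non-Gaussian teacher.

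**Corollary 5.2.** *If in addition $W\sim\mathcal N(\mathbf m,BI)$, then*

$$
\big\|S-\mathbb E[T\mid Z]\big\|_{L^2}^2\le\frac{\|\mathbf m\|^2}{d}+b\,\delta .
$$

*In the regime above, the squared-loss residual $\epsilon_1=\epsilon_2$ therefore tends to zero, provided $\mathbb E\,g(X)^2$ stays bounded.*

**Remark 5.1.** The condition on $g$ only keeps the factor $\|G-S\|_{L^2}$ bounded. The corresponding corollary of Xu et al. leaves the control of this factor implicit.

## 6 Conclusion and Limitations

Both expected-misfit inequalities follow from conditioning one pointwise identity, and the accompanying ridge limit follows from a trace bound. Theorem 4.1 is a known result, and its new proof uses classical tools. The proof does not explain when training brings a general student close to its posterior mean teacher. Theorem 5.1 addresses that question only for linear Gaussian features and Gaussian inputs, and its two bounds are close only when the student is wide.

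# Appendix

## A Proofs for Section 4

### A.1 Proof of Theorem 4.1

*Proof.* Eq. (1), applied to $(G,S,T)$ and to $(T,S,G)$, gives

$$
\begin{aligned}
\mathrm D_\phi(G,S)+\mathrm D_\phi(S,T)&=\mathrm D_\phi(G,T)+\langle G-S,\;T^*-S^*\rangle,\\
\mathrm D_\phi(S,G)+\mathrm D_\phi(T,S)&=\mathrm D_\phi(T,G)+\langle G^*-S^*,\;T-S\rangle.
\end{aligned}
$$

Each line has the form $\ell=r+\langle U,V\rangle$, where $\ell,r\ge0$ and $U$ is a function of $Z$. Hence

$$
\mathbb E[\ell\mid Z]=\mathbb E[r\mid Z]+\big\langle U,\mathbb E[V\mid Z]\big\rangle
\le\mathbb E[r\mid Z]+\|U\|\,\big\|\mathbb E[V\mid Z]\big\|. \tag{4}
$$

All terms at the two ends are nonnegative. Taking expectations and applying Cauchy–Schwarz,

$$
\mathbb E\,\ell\le\mathbb E\,r+\|U\|_{L^2}\,\big\|\mathbb E[V\mid Z]\big\|_{L^2}.
$$

Since $S$ is a function of $Z$, the vector $\mathbb E[V\mid Z]$ equals $\mathbb E[T^*\mid Z]-S^*$ for the first line and $\mathbb E[T\mid Z]-S$ for the second. This proves Eqs. (2) and (3). $\square$

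### A.2 Proof of Corollary 4.2

*Proof.* Each hypothesis says that $\mathbb E[V\mid Z]=0$ for the corresponding line. The residual is then zero, and the equality in Eq. (4) gives $\mathbb E\,\ell=\mathbb E\,r$. $\square$

## B Proofs for Section 5

### B.1 Proof of Theorem 5.1

We use three classical moment formulas.

**Lemma B.1** (Muirhead, 1982; von Rosen, 1988). *Let $H\in\mathbb R^{N\times q}$ have i.i.d. standard Gaussian entries, and let $\Sigma=H^\top H$. Then*

$$
\mathbb E\,\Sigma^2=N(N+q+1)\,I,\qquad
\mathbb E\,\Sigma^{-1}=\frac{I}{N-q-1},\qquad
\mathbb E\,\Sigma^{-2}=\frac{(N-1)\,I}{(N-q)(N-q-1)(N-q-3)},
$$

*where the second formula requires $N\ge q+2$ and the third requires $N\ge q+4$.*

*Proof of Theorem 5.1.* Put $Q=A^\top A$, $C=\mathbf X\mathbf X^\top$ and $\beta=A^\top v$, so that $S=X^\top\beta$. Almost surely, $Q$ is invertible and $C$ has rank $n$.

The normal equation for $v$ is $\eta v=AC(W-\beta)$. Multiplying by $A^\top$ gives $\eta\beta=QC(W-\beta)$. Thus $W-\beta=LW$, where

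$$
L=\eta(\eta I+QC)^{-1}=Q^{1/2}FQ^{-1/2},\qquad F=\eta\big(\eta I+Q^{1/2}CQ^{1/2}\big)^{-1}.
$$

The law of $(Q,C)$ is invariant under simultaneous orthogonal conjugation. So $\mathbb E\|Lw\|^2$ is the same for every unit vector $w$, and summing over a basis shows that it equals $\mathbb E\|L\|_F^2/d$. By independence,

$$
\mathbb E(S-T)^2=\frac1d\,\mathbb E\|LW\|^2=\frac bd\,\mathbb E\|L\|_F^2. \tag{5}
$$

The matrix $L$ fixes every vector in $\ker C$, which has dimension $d-n$. Hence $\|L\|_F^2\ge d-n$, proving the lower bound.

For the upper bound, let $R=(d/p)\,Q$. Since $F$ is symmetric and $0\preceq F\preceq I$,

$$
\begin{aligned}
\|L\|_F^2=\operatorname{tr}(FRFR^{-1})
&\le\tfrac12\|RF\|_F^2+\tfrac12\|FR^{-1}\|_F^2\\
&=\operatorname{tr}F^2+\tfrac12\operatorname{tr}\big[F^2(R-R^{-1})^2\big]\\
&\le\operatorname{tr}F+\tfrac12\operatorname{tr}\big[(R-R^{-1})^2\big].
\end{aligned}\tag{6}
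$$

It remains to average the last two traces. The nonzero eigenvalues of $Q^{1/2}CQ^{1/2}$ are the eigenvalues $\kappa_1,\dots,\kappa_n$ of $K=(A\mathbf X)^\top(A\mathbf X)$. Therefore

$$
\operatorname{tr}F=d-n+\sum_{i=1}^n\frac{\eta}{\eta+\kappa_i}\le d-n+\eta\operatorname{tr}K^{-1}. \tag{7}
$$

Given $\mathbf X$, the $p$ rows of $A\mathbf X$ are i.i.d. $\mathcal N(0,\mathbf X^\top\mathbf X/d)$. Apply the second formula of Lemma B.1 to these rows after whitening, and then to $\sqrt d\,\mathbf X$:

$$
\mathbb E\operatorname{tr}K^{-1}=\frac{d}{p-n-1}\,\mathbb E\operatorname{tr}\big[(\mathbf X^\top\mathbf X)^{-1}\big]=\frac{d^2n}{(p-n-1)(d-n-1)}. \tag{8}
$$

Finally, $R=H^\top H/p$ with $H=\sqrt d\,A$. The first and third formulas give

$$
\frac1d\,\mathbb E\operatorname{tr}\big[(R-R^{-1})^2\big]=\Big(1+\frac{d+1}{p}\Big)-2+\frac{p^2(p-1)}{(p-d)(p-d-1)(p-d-3)}. \tag{9}
$$

Eqs. (6)–(9) show that $\mathbb E\|L\|_F^2/d\le1-n/d+\delta$. The upper bound now follows from Eq. (5). $\square$

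### B.2 Proof of Corollary 5.2

*Proof.* Let $Z'=(X,A,\mathbf X,\mathbf X^\top W)$, and let $\Pi$ be the orthogonal projector onto $\ker\mathbf X^\top$. Orthogonal components of an isotropic Gaussian vector are independent, so $\operatorname{Var}(T\mid Z')=B\,X^\top\Pi X$. Its expectation is $B(1-n/d)$.

Since $Z$ is a function of $Z'$, we have $\mathbb E\operatorname{Var}(T\mid Z)\ge B(1-n/d)$. Using Theorem 5.1 and $b=B+\|\mathbf m\|^2/d$,

$$
\big\|S-\mathbb E[T\mid Z]\big\|_{L^2}^2=\mathbb E(S-T)^2-\mathbb E\operatorname{Var}(T\mid Z)\le\frac{\|\mathbf m\|^2}{d}+b\,\delta .
$$

For squared loss, $y^*=2y$, so $\epsilon_1=\epsilon_2=2\,\|G-S\|_{L^2}\,\|S-\mathbb E[T\mid Z]\|_{L^2}$. In the stated regime the last factor tends to zero, while

$$
\|G-S\|_{L^2}\le\|G\|_{L^2}+\|T\|_{L^2}+\|S-T\|_{L^2}\le\|G\|_{L^2}+\sqrt b+\sqrt{b(1+\delta)}
$$

stays bounded. $\square$
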